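\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\begin{document}

\title{A Reversible Credit-Based Shaper: Jitter Control without Per-Flow State or Packet Tags in Time-Sensitive Networking}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In Time-Sensitive Networking (TSN), credit bounds describe the Credit-Based Shaper (CBS) at one port. At high utilization they do not give latency bounds for arbitrary topologies, because bursts grow from hop to hop. The known remedies keep per-flow state, send timing information with the packets, or synchronize the network. We show that these can be avoided by modifying both ends of each link. We give a shaper, with one credit counter per class, whose queuing delays the next node recomputes from packet times, lengths and classes. With leaky-bucket flows, lossless links and ideal timing, every hop then has a constant delay, in any topology and at any utilization below one. These delays can be arbitrarily close to any per-class bounds that a causal non-preemptive scheduler guarantees for the same leaky buckets. With clock drift and time-stamp errors, we prove jitter bounds under an explicit admission test. A variant keeps the standard CBS; with ideal timing, its per-hop jitter follows from the credit bound and does not depend on the bursts.
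\end{abstract}

\section{Introduction}
\label{sec:intro}

Time-Sensitive Networking (TSN) aims at provable latency bounds in switched networks. Its Credit-Based Shaper (CBS) needs only one queue and one credit counter for each Audio-Video Bridging (AVB) class. Mohammadpour, Stai and Le Boudec \cite{credit} bound this counter for any number of classes, which yields a service curve at each port. To obtain a latency bound, one must also bound the bursts that reach the port, and these grow at every hop.

For per-class FIFO queuing with paths of $h$ hops and unrestricted fan-in, a bound valid in all topologies exists below utilization $1/(h-1)$, and none exists above it \cite{charny,bennett}. With cyclic dependencies, a FIFO network can be unstable at arbitrarily small utilization \cite{andrews}. Maile et al.\ \cite{maile} show that the latency of a CBS port cannot be bounded from the information in the standard reservation protocol.

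Three families of mechanisms remove this obstacle. \emph{Regulators}, as in Asynchronous Traffic Shaping, restore the envelope of each flow and keep per-flow state \cite{specht,regulators,ats}. \emph{Tagging} mechanisms carry timing information in the packets \cite{verma,cruz,stoica,dampers}. \emph{Cyclic} mechanisms forward packets in frames of a period common to the network \cite{golestani}. To our knowledge, every existing mechanism that works in all topologies and at all utilizations below one relies on one of these resources.

We construct a credit-based shaper that uses none of them. It is \emph{reversible}: the next node runs a copy of the credit counter on the packets it receives, reads off how long each packet waited, and holds the packet for the rest of a fixed budget. For leaky-bucket flows and lossless links, we prove the following.
\begin{itemize}
\item With ideal timing, each hop is a constant delay for each class, in any topology and for any number of classes. With imperfect timing, the jitter is bounded under an explicit admission test. Time-stamp errors are amplified by a factor that does not depend on the bursts (Theorem~\ref{thm:main}).
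\item The construction can also be placed around an unmodified CBS. With ideal timing, it turns the credit bound of \cite{credit} into a latency bound for all topologies, at any utilization below one of the guaranteed rate (Theorem~\ref{thm:cbs}).
\item With ideal timing, the delays of Theorem~\ref{thm:main} approach every vector of per-class bounds achievable by a causal non-preemptive scheduler (Proposition~\ref{prop:delay}). For a single class without drift or best-effort traffic, the amplification of small errors is the least possible at the optimal delay (Proposition~\ref{prop:noise}).
\end{itemize}

The closest earlier mechanism is the damper \cite{verma,cruz,dampers}, from which we take the idea of holding a packet for its unused budget. A damper reads this quantity from a header. That packet times can carry information is classical \cite{bits}, and our inversion formula is a discrete relative of the one for a path perturbed by its running maximum \cite{carmona}. Our contribution is a shaper whose output encodes its own delays, robustly and at arbitrarily small cost in worst-case delay. Section~\ref{sec:eval} gives numerical values.

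\section{System Model \& Existing Latency Bounds}
\label{sec:sm}

Each link is lossless, preserves order, and is fed by a port of line rate $c$. A port has AVB classes $1,\dots,p$ and Best Effort (BE) traffic, with maximum packet lengths $L_1,\dots,L_p$ and $L_{BE}$. Let $\bar L_i=\max(L_{i+1},\dots,L_p,L_{BE})$. Packets are not preempted. All parameters may differ between ports.

A packet sequence is \emph{$(\sigma,r)$-constrained} if the packets arriving in any interval $[s,t]$ have total length at most $\sigma+r(t-s)$. A flow $f$ has a class and a path of at most $h$ ports, and is $(b_f,r_f)$-constrained at its first port. Paths may create cyclic dependencies. The network starts empty, and finitely many packets are generated in finite time.

The \emph{hop delay} of a packet runs from its arrival at a port to its release at the far end of the link. On release, the packet is at its next port or destination. The \emph{jitter} is the width of the range of possible hop delays.

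Each node has a clock with an arbitrary offset. Its rate, relative to reference time, may vary in $[1,\omega]$, where $\omega=1+\varepsilon$ and $0\le\varepsilon<1$. Flow parameters and hop delays refer to reference time, and port parameters to the local clock. Every bit arrives, and is time-stamped, between $P-\delta$ and $P+\delta$ after it is sent, where $P$ is the propagation delay. Time stamps on a link are nondecreasing. Timing is \emph{ideal} if $\varepsilon=\delta=0$; the offsets remain arbitrary.

In the standard CBS, class $i$ has an idle slope $I_i$, with $\sum_i I_i<c$, and may start a packet only if its credit is nonnegative. The credit has slope $I_i-c$ while the class transmits. Otherwise it has slope $I_i$ if the class is backlogged or the credit is negative. Positive credit is reset when the queue empties, and the credits are frozen while the AVB gates are closed for Control-Data Traffic (CDT). By \cite[Theorem 1]{credit}, the credit of class $i$ never exceeds
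\begin{equation}\label{eq:credit}
V_i^{\max}=\frac{I_i\big(c\bar L_i+\sum_{j<i}(c-I_j)L_j\big)}{c\,\big(c-\sum_{j<i}I_j\big)}.
\end{equation}

Suppose that every port offers a class a rate-latency service curve with rate $C$ and latency $T$, packetization included, and that $\sum_f r_f\le uC$ and $\sum_f b_f\le\tau C$ at every port. The per-port delay bound of \cite{charny} is then
\begin{equation}\label{eq:charny}
\frac{\tau+T}{1-(h-1)u},\qquad\text{if }(h-1)u<1.
\end{equation}
The denominator reflects a feedback loop: bursts create jitter, and jitter creates bursts.

Neither end of a link can make the jitter independent of the bursts on its own. If $B$ packets of length $L$ arrive together, any sender spreads them over at least $(B-1)L/c$. An isolated CBS produces the same output whether these packets arrive together or $L/I_i$ apart, so no receiver can tell from times and lengths whether the last one waited $0$ or $(B-1)L/I_i$. We therefore change both ends.

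Consider packets with times $A_1\le A_2\le\cdots$ and lengths $\ell_n$, and let $W_{k,n}=\ell_k+\dots+\ell_n$. For a rate $R$, define $Q_1(A)=\ell_1$ and
\begin{align}
Q_n(A)&=\ell_n+\big[Q_{n-1}(A)-R(A_n-A_{n-1})\big]^+\nonumber\\
&=\max_{k\le n}\big\{W_{k,n}-R(A_n-A_k)\big\}.\label{eq:counter}
\end{align}
Thus $-Q$ is a credit that is charged when a packet arrives and recovers towards zero with slope $R$. The reversible shaper follows four rules.

\textbf{R1 (stage):} A stage is a FIFO queue with two rates $0<R<C$. Packet $n$ arrives at $A_n$ and leaves at
\begin{equation}\label{eq:stage}
D_n=A_n+w_n,\qquad w_n=\frac{[Q_n(A)-\theta_n]^+}{C}.
\end{equation}
In \emph{line mode}, $\theta_n=\ell_n$. In \emph{bucket mode}, $\theta_n=\beta$, a constant at least as large as every packet.

\textbf{R2 (mirror):} The mirror of a stage is a FIFO queue with the same parameters and a budget $\Delta$. It computes \eqref{eq:counter} from its own time stamps of the incoming packets, obtaining $\hat Q_n$, and sets
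\begin{equation}\label{eq:mirror}
\hat w_n=\frac{[\hat Q_n-\theta_n]^+}{C-R}.
\end{equation}
It releases packet $n$ once $[\Delta-\hat w_n]^+$ has elapsed since the time stamp, the packet is fully received, and packet $n-1$ is released. A packet coming from a link is stamped at its first bit.

\textbf{R3 (port):} A port is configured with envelopes $(\sigma_i,r_i)$, slopes $I_i>r_i>0$ with $\sum_i I_i\le c$, and target delays $0=d_0<d_1\le\dots\le d_p$. We require, for $i=1,\dots,p$,
\begin{equation}\label{eq:region}
\beta_{i+1}:=c\,d_i-\sum_{j\le i}\big(\sigma_j+I_j(d_i-d_j)\big)\ \ge\ \bar L_i .
\end{equation}
Let $C_i=c-\sum_{j<i}I_j$, and choose $R_i<C_i$ such that
\begin{equation}\label{eq:margin}
m_i:=R_i-r_i-C_{i+1}\ \ge\ \varepsilon R_i .
\end{equation}
If $\varepsilon=0$, one can always take $R_i=r_i+C_{i+1}$.

BE traffic passes through an ordinary token-bucket shaper with burst $\beta_{p+1}$ and rate $C_{p+1}$, which we call stage $p+1$. For $i\le p$, stage $i$ has rates $R_i,C_i$ and receives class $i$ merged with the output of stage $i+1$. Stages $2,\dots,p$ are in bucket mode with $\beta=\beta_i$. Stage 1 is in line mode, and a packet starts transmission when it leaves this stage. Merges preserve the order of each incoming sequence.

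\textbf{R4 (receiver):} All packets of the link enter mirror 1. Mirror $i$ is the mirror of stage $i$ and has budget $\Delta_i=d_i-d_{i-1}$. At its output, class $i$ is released and the other packets proceed to mirror $i+1$. BE packets are released after mirror $p$.

Each end has one counter and one FIFO queue per class. No rule refers to a flow or to absolute time, and nothing is added to the transmitted packets.

As an example, take line mode with $\ell_n=C=1$ and $R=1/2$. Arrivals at $(0,0,0)$ leave at $(0,1,2)$, and arrivals at $(0,1,2)$ leave at $(0,1.5,3)$. A CBS with idle slope 1 maps both to $(0,1,2)$. In fact, an isolated CBS is the case $R=C$ of line mode, where \eqref{eq:mirror} is undefined.

\section{Latency Bounds for an Arbitrary AVB Class in an Arbitrary Topology}
\label{sec:bound}

For a port configured as in R3, let $\nu_0=\omega\delta$ and
\begin{align}
\nu_i&=\Big(1+\frac{2\omega R_i}{C_i-R_i}\Big)\nu_{i-1}\nonumber\\
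&\quad+\varepsilon d_i\Big(1+\frac{2cR_i}{m_i(C_i-R_i)}\Big),\label{eq:nu}\\
J_i&=2\nu_i+\varepsilon d_i .\label{eq:J}
\end{align}
Throughout, a term with a factor $\varepsilon$ is zero when $\varepsilon=0$. For a flow $f$ of class $i$ and a port $e$ on its path, let $J_{f,e}$ be the sum of the values $J_i$ of the ports that $f$ crosses before $e$.

\begin{theorem}[Reversible Shaping]\label{thm:main}
Let every link follow R1--R4. Assume that, at every port $e$, the flows of each class $i$ satisfy
\begin{equation}\label{eq:admission}
\sum_f r_f\le r_i,\qquad \sum_f\big(b_f+r_fJ_{f,e}\big)\le\sigma_i .
\end{equation}
Then, in any topology, every flow is delivered in order, and every hop delay of class $i$ lies in
\begin{equation}\label{eq:interval}
\big[\,P+(1-\varepsilon)d_i-\nu_i,\ \ P+d_i+\nu_i\,\big],
\end{equation}
an interval of width $J_i$. With ideal timing, \eqref{eq:admission} reduces to $\sum_f r_f\le r_i$ and $\sum_f b_f\le\sigma_i$, and every hop delay of class $i$ equals $P+d_i$.
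\end{theorem}

With ideal timing, a valid configuration exists whenever the total rate of the flows is below $c$ at every port, since \eqref{eq:region} holds for equal and large enough $d_i$. The same is true for any $\delta$ if $\varepsilon=0$, because $J_i$ then depends neither on the bursts nor on the target delays.

The proof uses two lemmas. The first shows that a stage shapes its input and can be inverted.

\begin{lemma}\label{lem:stage}
In either mode, a stage has the following properties.
\begin{enumerate}
\item If its input is $(\sigma,r)$-constrained with $r\le R$, then $w_n\le[\sigma-\theta_n]^+/C$.
\item The times $D_n$ are nondecreasing, and for $k\le n$,
\begin{equation}\label{eq:shape}
D_n-D_k\ge (W_{k,n}-\theta_n)/C.
\end{equation}
\item For every input, $w_n=[Q_n(D)-\theta_n]^+/(C-R)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For 1), Eq.~\eqref{eq:counter} gives $Q_n(A)\le\sigma$.

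Next, let $F_n=A_n+Q_n(A)/R$ and $F_0=-\infty$. By \eqref{eq:counter},
\begin{equation}\label{eq:F}
F_n=\max(A_n,F_{n-1})+\ell_n/R .
\end{equation}
Let $G_n=\max(A_n,F_n-\theta_n/R)$ and $\lambda=R/C\in(0,1)$. Then \eqref{eq:stage} reads
\begin{equation}\label{eq:convex}
D_n=(1-\lambda)A_n+\lambda G_n .
\end{equation}
Since $\theta_n\ge\ell_n$,
\begin{equation}\label{eq:sandwich}
A_n\le D_n\le G_n\le F_n-\frac{\ell_n}{R}=\max(A_n,F_{n-1}).
\end{equation}

For 2), the sequence $G_n$ is nondecreasing. In bucket mode this is because $F_n$ is, and in line mode because $G_n=\max(A_n,F_{n-1})$. By \eqref{eq:convex}, $D_n$ is nondecreasing and $D_n-D_k\ge\lambda(G_n-G_k)$. By \eqref{eq:F} and \eqref{eq:sandwich},
\[
G_n-G_k\ge F_n-\frac{\theta_n}{R}-F_k+\frac{\ell_k}{R}\ge\frac{W_{k,n}-\theta_n}{R},
\]
and \eqref{eq:shape} follows.

For 3), Eq.~\eqref{eq:sandwich} gives $\max(D_n,F_{n-1})=\max(A_n,F_{n-1})$. By induction, recursion \eqref{eq:F} produces the same sequence $F$ from $D$ as from $A$. Hence
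\[
Q_n(D)=R(F_n-D_n)=Q_n(A)-Rw_n .
\]
If $w_n>0$, then $Q_n(A)-\theta_n=Cw_n$, so $Q_n(D)-\theta_n=(C-R)w_n$. If $w_n=0$, then $Q_n(D)=Q_n(A)\le\theta_n$.
\end{proof}

The second lemma shows that the inversion is stable.

\begin{lemma}\label{lem:mirror}
Express all times in the clock of a stage. Let its input be $(\sigma,r)$-constrained with $r\le(1-\varepsilon)R$, and let $w_n\le\Delta$ for all $n$. Assume that the clock of the mirror has relative rate in $[1/\omega,\omega]$. Assume also that the mirror stamps the packets in order, at times $\hat D_n$ with $|\hat D_n-D_n-x|\le\nu$ for a constant $x$, and has fully received packet $n$ by $A_n+x+\Delta+\nu$. Then its release times satisfy $|E_n-A_n-x-\Delta|\le\nu'$, where
\[
\nu'=\Big(1+\frac{2\omega R}{C-R}\Big)\nu+\varepsilon\Big(\Delta+\frac{2R\sigma}{(R-r)(C-R)}\Big).
\]
\end{lemma}

\begin{proof}
Fix $n$ and let
\[
q(y)=\max_{k\le n}\{W_{k,n}-y(D_n-D_k)\}.
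\]
The function $q$ is convex, nonincreasing and nonnegative, and $q(R)=Q_n(D)$. Since $D_n-D_k\ge A_n-A_k-w_k$ and $w_k\le\sigma/C$, we have $q(r)\le2\sigma$.

The mirror measures the time between packets $k$ and $n$ as $D_n-D_k$ with an error of at most $\varepsilon(D_n-D_k)+2\omega\nu$. Therefore
\[
q((1+\varepsilon)R)-2\omega R\nu\le\hat Q_n\le q((1-\varepsilon)R)+2\omega R\nu .
\]
Let $\varepsilon>0$. By convexity, the chords of $q$ over $[(1-\varepsilon)R,R]$ and $[R,(1+\varepsilon)R]$ are no steeper than the chord over $[r,R]$. The latter has slope in $[-2\sigma/(R-r),0]$. Thus, for all $\varepsilon\ge0$,
\[
|\hat Q_n-Q_n(D)|\le Z:=2\omega R\nu+\frac{2\varepsilon R\sigma}{R-r}.
\]
By Lemma~\ref{lem:stage}.3, $|\hat w_n-w_n|\le Z/(C-R)$. Since $\Delta-w_n\ge0$, the holding time $[\Delta-\hat w_n]^+$ is within $Z/(C-R)$ of $\Delta-w_n$. It is at most $\Delta$, so timing it on the clock of the mirror adds an error of at most $\varepsilon\Delta$.

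The hold of packet $n$ therefore ends within $\nu+Z/(C-R)+\varepsilon\Delta=\nu'$ of
\[
D_n+x+\Delta-w_n=A_n+x+\Delta .
\]
This gives the lower bound on $E_n$. The time $E_n$ is the latest end of hold or of reception among the packets $k\le n$. As $A_k\le A_n$ and $\nu\le\nu'$, the upper bound follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Order is preserved because all elements are FIFO. We first study one link, assuming that the input of each class $i$ is $(\sigma_i,r_i)$-constrained. This also holds in the clock of the port, which is not slower than reference time.

\emph{The port.} Set $\beta_1=0$. Subtracting consecutive definitions in \eqref{eq:region} gives
\begin{equation}\label{eq:telescope}
\sigma_i+\beta_{i+1}=\beta_i+C_i\Delta_i ,
\end{equation}
and \eqref{eq:region} also gives $\sigma_i+\beta_{i+1}\le c\,d_i$.

For $i\ge2$, every packet in stage $i$ has length at most $\bar L_{i-1}\le\beta_i$. The output of this stage is $(\beta_i,C_i)$-constrained, by \eqref{eq:shape} if $i\le p$ and by definition if $i=p+1$. Hence the input of stage $i\le p$ is $(\sigma_i+\beta_{i+1},\,r_i+C_{i+1})$-constrained.

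By Lemma~\ref{lem:stage}.1 and \eqref{eq:telescope}, $w_n\le\Delta_i$ in stage $i$, and $w_n+\ell_n/c\le\Delta_1$ in stage 1. In stage 1, Eq.~\eqref{eq:shape} gives $D_{n+1}-D_n\ge\ell_n/c$. The line is therefore free whenever a packet leaves this stage.

\emph{The receiver.} Shift all events at the receiver back by $P$ in reference time, and read them on the clock of the port. The clock of the receiver then has relative rate in $[1/\omega,\omega]$, and the link errors are at most $\nu_0$. We show by induction that mirror $i$ releases each packet $d_i$ after it entered stage $i$, with error at most $\nu_i$.

For $i=1$, apply Lemma~\ref{lem:mirror} with $x=0$ and $\nu=\nu_0$. Its reception hypothesis holds because $w_n+\ell_n/c\le\Delta_1$.

For $i>1$, the packets entering mirror $i$ are exactly those that left stage $i$, in the same order. They entered stage $i-1$ on leaving stage $i$. By the induction hypothesis, Lemma~\ref{lem:mirror} applies with $x=d_{i-1}$ and $\nu=\nu_{i-1}$. These packets are already fully received when stamped, so the reception hypothesis follows from $w_n\le\Delta_i$.

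In both cases, \eqref{eq:margin} is the rate hypothesis of the lemma. Moreover $R-r=m_i$, $\sigma\le c\,d_i$ and $\Delta\le d_i$, so $\nu'\le\nu_i$. This completes the induction.

Class $i$ enters at stage $i$ and leaves after mirror $i$. A duration $z$ on the clock of the port lasts between $z/\omega$ and $z$ in reference time. Adding back $P$ gives \eqref{eq:interval}.

\emph{The network.} It remains to show that the inputs are constrained as assumed. We use time stopping \cite{book}. Suppose that the input of some class $i$ at some port $e$ violates its envelope, and let $t^*$ be the first time at which this happens anywhere. All inputs truncated to $[0,t^*)$ satisfy their envelopes.

A packet that reaches $e$ by $t^*$ started transmission on each earlier link strictly before $t^*$. A stage or mirror treats a packet using only that packet and its predecessors. The earlier hop delays of the packet are thus the same as with the truncated inputs, and they satisfy \eqref{eq:interval}.

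It follows that the packets of flow $f$ reaching $e$ in $[s,t]$, with $t\le t^*$, were generated in an interval of length at most $t-s+J_{f,e}$. Their total length is at most $b_f+r_fJ_{f,e}+r_f(t-s)$. Summing over $f$ and using \eqref{eq:admission} shows that the envelope holds up to and including $t^*$, a contradiction.
\end{proof}

With drift, $J_i$ depends on $d_i$, so some feedback remains. For one AVB class it has a closed form.

\begin{corollary}\label{cor:drift}
Let $p=1$ and $\gamma>0$. Assume that every port has $\sum_f r_f\le r_1\le uc$, $I_1-r_1\ge\gamma c$ and $L_{BE}+\sum_f b_f\le\tau c$. If $\varepsilon\le\gamma/20$ and the denominator of
\begin{equation}\label{eq:drift}
d=\frac{\tau+9(h-1)u\,\delta/\gamma}{1-16(h-1)u\,\varepsilon/\gamma^2}
\end{equation}
is positive, then the ports can be configured so that, in any topology, every AVB hop delay is within $J=9\delta/\gamma+16\varepsilon d/\gamma^2$ of $P+d$.
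\end{corollary}

\begin{proof}
Take $d_1=d$, $\sigma_1=cd-L_{BE}$ and $R_1=(1-\gamma/2)c$. Then \eqref{eq:region} holds, and $m_1\ge\gamma c/2$ gives \eqref{eq:margin}. By \eqref{eq:nu} and \eqref{eq:J},
\[
J_1\le\frac{8\omega^2\delta}{\gamma}+\varepsilon d\Big(3+\frac{16}{\gamma^2}-\frac{8}{\gamma}\Big)\le J,
\]
since $\gamma\le1$ and $\omega\le1.05$. Eq.~\eqref{eq:drift} says that $\tau+(h-1)uJ=d$, which implies \eqref{eq:admission}.
\end{proof}

Compared with \eqref{eq:charny}, the feedback term $(h-1)u$ is multiplied by $16\varepsilon/\gamma^2$.

We next keep the standard CBS scheduler, with its priorities and gates, and treat its waiting time as an error for the mirror.

\begin{theorem}[Unmodified CBS]\label{thm:cbs}
Let timing be ideal, let every port use the standard CBS, and fix a class $i$. Assume that its credit is frozen for at most $\phi_0+\phi_1t$ in any interval of length $t$, with $\phi_1<1$. Let
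\[
C=(1-\phi_1)I_i,\quad T=\frac{V_i^{\max}+I_i\phi_0}{C},\quad u=\frac{r_i}{C},
\]
and assume $u<1$. Place a line-mode stage with rates $r_i,C$ before the CBS queue of class $i$. Place its mirror, with $\Delta=\sigma_i/C$, on the class-$i$ packets at the far end of the link. If \eqref{eq:admission} holds for class $i$ with $J_i=T(1+u)/(1-u)$, then, in any topology, every hop delay of class $i$ lies in
\[
P+\frac{\sigma_i}{C}+\Big[-\frac{uT}{1-u},\ \frac{T}{1-u}\Big].
\]
In particular, let $u<1$, $T$ and $\tau\ge\sum_f b_f/C$ be upper bounds over all ports. Then the $\sigma_i$ can be chosen so that every hop delay of class $i$ is at most
\begin{equation}\label{eq:cbsbound}
P+\tau+\frac{1+(h-1)u(1+u)}{1-u}\,T .
\end{equation}
\end{theorem}

\begin{proof}
Packet $n$ enters the CBS queue at $D_n$. Let $S_n$ be the start of its transmission. Let $k\le n$ be the last packet that finds the class with no backlog and zero credit. In $[D_k,S_n]$ the credit is neither reset nor left at zero for lack of backlog, and packets $k,\dots,n-1$ are transmitted. With $W_{n,n-1}=0$, the credit at $S_n$ is at least
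\[
C(S_n-D_k)-I_i\phi_0-W_{k,n-1}\ \ge\ C(S_n-D_n)-I_i\phi_0,
\]
where we used \eqref{eq:shape}. By \eqref{eq:credit}, $0\le S_n-D_n\le T$.

Suppose that the input is $(\sigma_i,r_i)$-constrained. Apply Lemma~\ref{lem:mirror} with $\varepsilon=0$, $x=P+T/2$ and $\nu=T/2$. The reception hypothesis holds because $w_n+\ell_n/c\le\sigma_i/C$. We obtain $\nu'=\frac{T}{2}\cdot\frac{1+u}{1-u}$, which gives the stated interval, of width $J_i$. The network step in the proof of Theorem~\ref{thm:main} then applies unchanged.

Finally, $J_i$ does not depend on $\sigma_i$. Choosing $\sigma_i=\sum_f(b_f+r_fJ_{f,e})$ at each port gives \eqref{eq:cbsbound}.
\end{proof}

We now turn to tightness. With $r_j$ in place of $I_j$, Eq.~\eqref{eq:region} is the classical condition for non-preemptive earliest-deadline-first scheduling \cite{liebeherr,georgiadis}. We recall why it is necessary.

\begin{proposition}\label{prop:delay}
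Let $\sum_j r_j<c$ and $L_j\le\sigma_j$ for all $j$. Consider any causal non-preemptive scheduler that eventually sends a lone BE packet. Suppose that it completes every class-$i$ packet within $d_i$ of its arrival, for all $(\sigma_j,r_j)$-constrained inputs, where $d_1\le\dots\le d_p$. Then, for every $\zeta>0$ and with ideal timing, some configuration of R1--R4 gives each class the constant hop delay $P+d_i+\zeta$.
\end{proposition}

\begin{proof}
Fix $i$. If $\bar L_i>0$, present a lone packet of length $\bar L_i$ from BE or a class $j>i$, and let time 0 be the start of its transmission. From a time $t>0$, let each class $j\le i$ send $\sigma_j+r_j(d_i-d_j)$ bits within a duration $d_i-d_j$. All these bits must be transmitted by $t+d_i$. Letting $t\to0$ gives \eqref{eq:region} with $r_j$ in place of $I_j$.

Adding $\zeta$ to every target delay $d_1,\dots,d_p$ creates a slack of $c\zeta$ in each inequality. Hence \eqref{eq:region} holds with $I_j=r_j+s$ for small enough $s>0$, and Theorem~\ref{thm:main} applies.
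\end{proof}

Consider now one class with envelope $(\sigma,r)$, maximum length $L$, no BE traffic and $\varepsilon=0$, and let $u=r/c<1$. With $I_1=c$, $R_1=r$ and $d_1=\sigma/c$, the port completes every packet within the optimal time $\sigma/c$, and
\begin{equation}\label{eq:gain}
\nu_1=\frac{1+u}{1-u}\,\delta .
\end{equation}

\begin{proposition}\label{prop:noise}
In this setting, let $\sigma\ge2L$, $0<2\delta\le L/c$ and $z=4r\delta/L$. Consider any deterministic order-preserving sender, and any deterministic receiver that sees only time stamps and lengths. Suppose that all hop delays are within $\nu$ of a constant, for all constrained inputs and all stamp errors in $[-\delta,\delta]$.
\begin{enumerate}
\item If the sender is causal and completes every packet within $\sigma/c$, and the guarantee holds for all clock offsets, then
\[
\nu\ge\frac{1+u-z}{1-u+z}\,\delta .
\]
\item If the delay in the sender has any finite bound, then, even with a common clock and for $B=\lfloor\sigma/(2L)\rfloor$,
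\[
\nu\ge\frac{(\mathrm e\sqrt B)^{-1/B}}{1-u+z/2}\,\delta .
\]
\end{enumerate}
\end{proposition}

Thus, as $\delta\to0$, the factor in \eqref{eq:gain} is exactly optimal at the optimal delay. If also $\sigma/L\to\infty$, additional delay and synchronization together can reduce it by a factor of at most $1+u<2$.

\begin{proof}
For 1), let two packets of length $L$ arrive at times $0$ and $a\in[0,L/r]$. Let $D_1(a)$ and $D_2(a)$ be their transmission start times.

For $t\in(0,2L/r]$, keep the arrivals up to $t$, and add packets at $t$ until the total is $\sigma+rt$. The resulting input is $(\sigma,r)$-constrained. Its backlog at $t$ cannot exceed $\sigma$, so at least $rt$ bits are sent before $t$. By causality, the same holds for the two-packet input. Letting $t\downarrow0$ and $t\downarrow L/r$ gives
\[
D_1(a)=0,\qquad L/c\le D_2(a)\le L/r .
\]

Let $M=\lceil(1-u)/z\rceil$ and $g=L/(rM)$. Among the $M+1$ values $0,g,\dots,Mg$, two distinct ones $a,a'$ satisfy
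\[
0\le D_2(a)-D_2(a')\le(1-u)g\le4\delta .
\]
Delay the whole scenario $a'$, including the clock of the sender, by $y=(D_2(a)-D_2(a'))/2\le2\delta$. Corresponding start times in the two scenarios now differ by $y$. They can therefore produce identical time stamps, and hence identical release times. The arrival times of the second packet differ by at least $g-2\delta$, so $2\nu\ge g-2\delta$. The claim follows from $g\ge4\delta/(1-u+z)$.

For 2), let $K$ bound the delay in the sender, and take $N$ packets of length $L$, with $N$ a multiple of $B$. Let $\mathcal A\subset\mathbb R^N$ be the set of ordered arrival vectors with exactly $B$ packets in each interval $[jBL/r,(j+1)BL/r)$, $0\le j<N/B$. Each such input is $(2BL,r)$-constrained, and
\[
\operatorname{vol}\mathcal A=\big((BL/r)^B/B!\big)^{N/B}.
\]
Fix $g>2\nu$. By averaging, some translate of the lattice $g\mathbb Z^N$ has at least $g^{-N}\operatorname{vol}\mathcal A$ points in $\mathcal A$. Each point gives a cube of possible stamp vectors, of side $2\delta$. These cubes are disjoint, since two lattice points differ by more than $2\nu$ in some coordinate.

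After subtracting $P$, every stamp vector $x$ satisfies $x_1\ge-\delta$, $x_{n+1}-x_n\ge L/c-2\delta$ and $x_N\le NL/r+K+\delta$. These inequalities define a simplex, and comparing volumes gives
\[
\Big(\frac{2\delta}{g}\Big)^N\operatorname{vol}\mathcal A\le\frac{\big(N(\frac Lr-\frac Lc+2\delta)+K+\frac Lc\big)^N}{N!}.
\]
Taking $N$th roots and letting $N\to\infty$ yields
\[
\frac{2\delta}{g}\cdot\frac{B}{(B!)^{1/B}}\le\mathrm e\,(1-u+z/2).
\]
It remains to use $B!\le\mathrm e\sqrt B\,(B/\mathrm e)^B$ and let $g\downarrow2\nu$.
\end{proof}

\section{Numerical Evaluation}
\label{sec:eval}

We use the port of \cite{credit} without CDT. It has $c=100$ Mbps, idle slopes of $50$, $15$ and $10$ Mbps, maximum packet lengths of $1.6$, $12$ and $4$ Kb, and $L_{BE}=8$ Kb. The credit bounds \eqref{eq:credit} are $6$, $2.64$ and $5.43$ Kb. At each port, let $r_i=I_i/2$, and let the source bursts of the three classes sum to $b_i=16$, $24$ and $16$ Kb. Paths have up to $h=7$ hops. The utilization of each class is $1/2>1/6$, so \eqref{eq:charny} gives no bound.

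\begin{table}[t]
\centering
\caption{Per-hop delay bounds (ms) for all topologies, with ideal timing and propagation excluded.}
\label{table:delay}
\begin{tabular}{|l|c|c|c|}
\hline
 & $i=1$ & $i=2$ & $i=3$\\ \hline
CBS alone, Eq.~\eqref{eq:charny} & -- & -- & --\\ \hline
CBS with per-flow regulators & 0.44 & 1.78 & 2.14\\ \hline
Theorem~\ref{thm:cbs} & 1.64 & 3.54 & 7.57\\ \hline
Theorem~\ref{thm:main} & 0.28 & 0.68 & 1.14\\ \hline
Theorem~\ref{thm:main}, limit $I_i\downarrow r_i$ & 0.28 & 0.55 & 0.78\\ \hline
\end{tabular}
\end{table}

Table~\ref{table:delay} shows the results. The row for per-flow regulators is the service-curve bound $(b_i+V_i^{\max})/I_i$. For Theorem~\ref{thm:main}, we take equality in \eqref{eq:region}. Its delays are lower than this service-curve bound by $36\%$, $62\%$ and $47\%$, and they have no jitter.

With the same slopes, $\varepsilon=0$ and $m_i=0$, the three stages amplify errors by factors $7$, $12.3$ and $13$. For $\delta=10$ ns, the jitter bounds $J_i$ are $0.14$, $1.7$ and $22$ $\mu$s.

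For free-running clocks accurate to $\pm100$ ppm, take $\varepsilon=2\cdot10^{-4}$ and one class with $I_1=c$. Corollary~\ref{cor:drift} applies up to $157$ hops at $50\%$ utilization and up to $27$ hops at $75\%$. In both cases, \eqref{eq:charny} stops at two hops.

These guarantees have costs. As with dampers, every packet incurs nearly the worst-case delay. In R3, BE traffic receives only the unreserved rate $C_{p+1}$. The amplification factors multiply across stages, and we do not claim that their product is optimal for $p>1$. With several heavily loaded classes, the drift term in \eqref{eq:nu} can therefore be large; it vanishes if the mirrors run on the clock of the sender, recovered from the line. Finally, our bounds do not cover lost packets or sources that exceed their envelopes.

\end{document}
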